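\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,lmargin=2.9cm,rmargin=2.9cm]{geometry}
\usepackage{algorithmic,algorithm}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Tail Bounds on Linear Functions\\ for Every Unbiased Mutation Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear pseudo-Boolean functions are the standard test case for drift analysis of evolutionary algorithms (EAs). Sharp runtime bounds for this class have so far required mutation to flip very few bits on average. We remove this requirement. Consider the (1+1)~EA with an arbitrary static unbiased mutation operator, and let $p_1$ be the probability of flipping exactly one bit. We prove that, on every linear function with non-zero weights and from every starting point, the optimization time exceeds $(1+o(1))(n/p_1)(\ln n+r)$ with probability at most $e^{-r}$, provided only that $p_1\ge\exp(-n^{o(1)})$. For all $p_1>0$, the same holds with $2\ln n$ in place of $\ln n$. Nothing is assumed about the probabilities of multi-bit flips. A lower tail bound complements the result. In particular, the fast (1+1)~EA needs $(1\pm o(1))\,n\ln n/p_1$ steps for every power-law exponent $\beta>1$, and standard bit mutation at rate $c(\ln n)/n$ needs $(1\pm o(1))\,n^{1+c}/c$ steps in expectation. The proof uses a drift theorem for triangular systems of potential functions, which is applied to all prefix sums of the fitness simultaneously.
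\end{abstract}

\section{Introduction}

The theory of randomized search heuristics studies the optimization time, that is, the number of iterations a heuristic needs to find an optimum. Its main tool is drift analysis \cite{HeYao}, which turns estimates for a single step into estimates for a hitting time. Lehre and Witt \cite{LehreWitt} gave a general drift theorem with bounds on both tails of this time. As an application, they showed that the optimization time of the (1+1)~EA with mutation rate $1/n$ is concentrated around $en\ln n$ on every linear function with non-zero weights, with exponentially decaying tails.

The class of linear functions has shaped much of drift analysis. The bound $O(n\log n)$ of Droste, Jansen and Wegener \cite{Droste} was made explicit by J\"agersk\"upper \cite{Jagerskupper}, improved through multiplicative drift \cite{DJW}, and extended to all rates $c/n$ with constant $c$ by Doerr and Goldberg \cite{DG}. Witt \cite{Witt} determined the leading constant for these rates. The answer is $n\ln n/p_1$, where $p_1$ is the probability of flipping exactly one bit. This is the time that the algorithm would need if it discarded all other mutations and became a coupon collector. It is natural to ask whether this is a feature of small mutation rates or a property of linear functions. A mutation that corrects one heavy bit can be accepted although it spoils a constant fraction of all bits, and this might happen again and again.

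The natural setting for the question is the class of unbiased operators \cite{LehreWittBB}, which draw a number $k$ from some distribution $(p_0,\dots,p_n)$ and flip $k$ uniformly chosen bits. Doerr, Janett and Lengler \cite{DJL} proved the upper bound $(1+o(1))\,n\ln n/p_1$ when the mean $\chi$ of the distribution satisfies $\chi^3p_1^{-2}(1-p_0)^{-1}=o(\ln n/\ln\ln n)$. Their bound for general operators is $O(n\chi^3/p_1^3+n\ln n/p_1)$. Reducing the size of the weights \cite{RS} and applying multiplicative drift gives $O(n^2\log n/p_1)$.

These results leave out important operators. The heavy-tailed operator of the fast (1+1)~EA \cite{Fast} is commonly used with power-law exponent $\beta=1.5$, where $\chi=\Theta(\sqrt n)$. The sharp bound of \cite{DJL} covers $\beta>2$ but not $1<\beta<2$, and its authors suggest that this reflects a real difference between the two ranges. They show that for unbounded $\chi$ the algorithm can be thrown far back from points close to the optimum. On the larger class of monotone functions, heavy tails can even cause exponential optimization times \cite{Lengler}. To our knowledge, no $O(n\log n)$ bound on linear functions was available for $\beta<2$. There is also a polynomial gap for standard bit mutation. At rate $c(\ln n)/n$, the lower and upper bounds in \cite{Witt} have orders $n^{1+c}$ and $n^{1+2c}$.

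Our main contribution is that the coupon collector bound holds, together with its exponential tail, whatever the operator does in addition to one-bit flips (Theorem~\ref{thm:main}). For every static unbiased operator, the expected optimization time on linear functions is at most $(2+o(1))\,n\ln n/p_1$. The factor $2$ becomes $1$ whenever $p_1\ge\exp(-n^{o(1)})$, and in particular whenever the bound is polynomial. We also prove a lower tail bound. It matches if $p_1=n^{-o(1)}$ and $p_{n-1}=o(p_1)$, so the optimization time is concentrated for all these operators. Both gaps described above are closed, including the leading constants (Corollary~\ref{cor:apps}).

The proof rests on two observations. First, the fitness of the $m$ lightest bits can deteriorate only when a heavier bit is corrected. This gives a triangular system of drift inequalities. Second, an unbiased operator that often spoils bits must also correct heavy bits much faster than one-bit flips do. Hence the states in which much damage occurs are left quickly.

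The paper is organized as follows. Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:tri} presents the drift theorem for triangular systems. Section~\ref{sec:lin} contains the tail bounds for linear functions and, in its last part, their consequences for specific operators. Section~\ref{sec:conc} concludes. The appendix records the concentration inequalities that we use.

\section{Preliminaries}
\label{sec:prel}

We study Algorithm~\ref{alg:ea} on functions $f(x)=w_1x_1+\dots+w_nx_n$ with non-zero weights, where $n\ge3$. The distribution $(p_0,\dots,p_n)$ may depend on $n$ but is fixed during the run. Throughout, $p_1>0$. The optimization time $T$ is the first $t$ for which $x_t$ is optimal.

\begin{algorithm}
\caption{(1+1) EA with unbiased mutation operator $(p_0,\dots,p_n)$}
\label{alg:ea}
\begin{algorithmic}
\STATE Choose an initial search point $x_0\in\{0,1\}^n$.
\FOR{$t:=0,1,2,\dots$}
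\STATE Draw $k$ with probability $p_k$, and draw a set $M$ of $k$ positions uniformly at random.
\STATE Obtain $x'$ from $x_t$ by flipping the bits in $M$.
\STATE Let $x_{t+1}:=x'$ if $f(x')\le f(x_t)$, and $x_{t+1}:=x_t$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By symmetry we may assume $0<w_1\le\dots\le w_n$. We write $[m]=\{1,\dots,m\}$, $w(S)=\sum_{i\in S}w_i$ and $H_n=\sum_{i\le n}1/i$. A search point is identified with the set $X\subseteq[n]$ of its one-bits, called the \emph{state}. Its fitness is $w(X)$, and the optimum is $\emptyset$. The state at time $t$ is $X_t$, and $X'$ denotes the random successor of a given state $X$. We abbreviate $E(Y\mathbf 1_{\mathcal A})$ by $E(Y;\mathcal A)$. Constants in $O$-notation are absolute in all proofs leading to Theorem~\ref{thm:main}.

The set $M$ is called the \emph{mask}. It equals a given $k$-element set with probability $\pi_k:=p_k/\binom nk$. We put $\pi_{n+1}:=0$ and
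\[
\delta:=\pi_1=p_1/n .
\]
In state $X$, the bits in $R:=M\cap X$ are \emph{repaired} and those in $D:=M\setminus X$ are \emph{damaged}. The \emph{gain} of the mask is $G_X(M):=w(R)-w(D)$, and the mask is accepted if and only if its gain is non-negative. The drift of the fitness is
\[
d(X):=w(X)-E(w(X'))=\sum_{S\subseteq[n]}\pi_{|S|}\,G_X(S)^+\;\ge\;\delta\, w(X),
\]
where $z^+=\max\{z,0\}$ and the inequality counts only one-bit flips. We use the tail bound for multiplicative drift in the following form.

\begin{lemma}[Multiplicative Drift, following \cite{DJW,DG}]
\label{lem:mult}
Let $\kappa,b>0$, and suppose that $d(X)\ge\kappa w(X)$ whenever $w(X)>b$. Then $\Pr(w(X_t)>b)\le e^{-\kappa t}w(X_0)/b$ for every initial state $X_0$.
\end{lemma}

\begin{proof}
The fitness never increases. Hence $Y_t:=w(X_t)\ind{w(X_t)>b}$ satisfies $E(Y_{t+1})\le e^{-\kappa}E(Y_t)$. Apply Markov's inequality.
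\end{proof}

\section{Triangular Drift Theorem}
\label{sec:tri}

The next theorem concerns $n$ potentials with multiplicative drift. Each of them may be pushed upwards by the potentials of larger index and by an external inflow. The inflow need not be small in every state, since only its expectation enters the bound. In this respect the theorem belongs to the analysis of ``expected drift'' discussed in \cite[Section~2]{LehreWitt} and used in \cite{Jagerskupper}. Linear systems of drift inequalities were studied by Rowe \cite{Rowe}. The proof is a discrete Gronwall argument, with product weights like those in \cite{Witt}.

\begin{theorem}[Triangular Drift]
\label{thm:tri}
Let $(U^{(m)}_t)_{t\ge0}$, $m\in[n]$, be $[0,1]$-valued processes adapted to a filtration $(\mathcal F_t)_{t\ge0}$. Let $0<\kappa\le1$ and $\mu_1,\dots,\mu_n\ge0$ with $\sum_l\mu_l\le\Gamma\kappa$. Suppose that there are integrable random variables $I^{(1)}_t\ge\dots\ge I^{(n)}_t\ge0$ such that for all $m$ and $t$
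\[
E\bigl(U^{(m)}_{t+1}\mid\mathcal F_t\bigr)\le(1-\kappa)U^{(m)}_t+\sum_{l>m}\mu_lU^{(l)}_t+I^{(m)}_t .
\]
For $0<\eps<1$, put $\rho:=1-(1-\eps)\kappa$ and $b^{(m)}_t:=\rho^t+\sum_{s<t}\rho^{t-1-s}E(I^{(m)}_s)$. Then:
\begin{enumerate}
\item[(i)] $E(U^{(m)}_t)\le e^{\Gamma/\eps}\,b^{(m)}_t$ for all $m$ and $t$.
\item[(ii)] If $c_1,\dots,c_n\ge0$ and $T$ is a random time such that $\sum_mc_mU^{(m)}_t\ge1$ on $\{T>t\}$, then $\Pr(T>t)\le e^{\Gamma/\eps}\sum_mc_mb^{(m)}_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P_m:=\prod_{l>m}(1+\mu_l/(\eps\kappa))$, so that $1\le P_m\le e^{\Gamma/\eps}$. Since $\mu_lP_l=\eps\kappa(P_{l-1}-P_l)$, we have $\sum_{l>m}\mu_lP_l\le\eps\kappa P_m$. We show $E(U^{(m)}_t)\le P_mb^{(m)}_t$ for all $m$ by induction on $t$. The case $t=0$ is clear. As $b^{(m)}_t$ is non-increasing in $m$,
\[
E\bigl(U^{(m)}_{t+1}\bigr)\le(1-\kappa+\eps\kappa)P_mb^{(m)}_t+E\bigl(I^{(m)}_t\bigr)\le P_mb^{(m)}_{t+1}.
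\]
This proves (i), and (ii) follows by Markov's inequality.
\end{proof}

\section{Tail Bounds for Linear Functions}
\label{sec:lin}

We now state the main result.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $n\ge3$, every unbiased mutation operator with $p_1>0$, every linear function with non-zero weights, and all $r\ge0$.
\begin{enumerate}
\item[(i)] For every initial search point, with probability at least $1-e^{-r}$,
\[
T\le\Bigl(1+\frac{C}{(\ln n)^{1/3}}\Bigr)\frac{n}{p_1}\Bigl(\ln n+\min\Bigl\{\ln n,\;C\ln\ln\frac n{p_1}\Bigr\}+r\Bigr).
\]
\item[(ii)] Let $\bar p:=p_1+p_{n-1}$. For a uniformly random initial search point, with probability at least $1-e^{-r}$,
\[
T\ge\frac n{\bar p}\bigl(\ln(n\bar p)-C-r\bigr).
\]
\end{enumerate}
\end{theorem}

The minimum in (i) is $o(\ln n)$ if $p_1\ge\exp(-n^{o(1)})$. Integrating the tail shows that the bound in (i) with $r=1$ also bounds $E(T)$.

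Statement~(ii) is the easier one, and we prove it first. For the (1+1)~EA on linear functions, it refines the bound on the expectation in \cite[Theorem~12]{DJL}. For mutation rate $1/n$, it gives the lower tail of \cite{LehreWitt} with $e^{-r}$ in place of $e^{-r/2}$; on \textsc{OneMax}, the limit law is known at this rate \cite{Hwang}. As in \cite{LehreWittBB,DJL}, we measure the distance to the optimum or its complement, whichever is closer.

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower tail]
Let $z(X):=\min\{|X|,n-|X|\}$ and
\[
h(X):=\frac1{1+\min\{z(X),n/24\}}.
\]
We bound the expectation of $(h(X\triangle M)-h(X))^+$, which dominates the change of $h$ whether or not $M$ is accepted. This quantity is unaffected by complementing $X$ or $M$. So let $|X|=z\le n/2$, and condition on $|M|=k\le n/2$. After this reduction, $k=1$ has probability $\bar p$.

If $z>n/12$, then $|X\triangle M|=z+k-2|R|$ has its mean in $[n/12,n/2]$. By Theorem~\ref{thm:hoeff}, $h$ increases with probability $e^{-\Omega(n)}$.

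If $z\le n/12$, then $n-|X\triangle M|\ge5n/12$. Hence $h$ can increase only if $j:=|R|>k/2$, and it then increases by at most
\[
\frac1{z-j+1}-\frac1{z+1}=\frac{j}{(z+1)(z-j+1)}.
\]
For $k=1$, the expected increase is therefore at most $1/(n(z+1))\le h(X)/n$. For $k\ge2$ we need $j\ge2$, and $\Pr(|R|=j)\le\binom zj(k/n)^j\le\binom zj(2j/n)^j$. Thus the expected increase is at most
\[
\frac1{z+1}\sum_{j\ge2}\binom z{j-1}\Bigl(\frac{2j}n\Bigr)^j\le\frac1{n^2}\sum_{j\ge2}j(2e)^j\,12^{2-j}=O(n^{-2}).
\]

Altogether, $E(h(X_{t+1}))\le(1+\bar p/n)E(h(X_t))+O(n^{-2})$. Moreover, $E(h(X_0))=O(1/n)$. The optimum is absorbing and has $h=1$, so
\[
\Pr(T\le t)\le E(h(X_t))\le e^{\bar pt/n}\cdot O\bigl(1/(n\bar p)\bigr).\qedhere
\]
\end{proof}

The upper tail takes the next four subsections. A central quantity is
\[
a(x):=\sum_{B\subseteq[n]:\;w(B)\le x}\pi_{|B|+1}\qquad(x\ge0).
\]
For a bit $i$ with $w_i>x$, this is the probability that $i$ is flipped together with a set of total weight at most $x$. The function $a$ is a bounded, right-continuous step function with $a(0)=\delta$. For $s>\delta$ let
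\[
\theta(s):=\min\{x\mid a(x)\ge s\}\in(0,\infty],
\]
where $\min\emptyset=\infty$. By definition,
\begin{equation}
\label{eq:below}
\sum_{B:\;w(B)<\theta(s)}\pi_{|B|+1}<s .
\end{equation}
We will see that \eqref{eq:below} limits the damage done by masks of weight below $\theta(s)$, while $a(\theta(s))\ge s$ speeds up the repair of bits of weight at least $2\theta(s)$.

\subsection{Prefix Potentials}

Let $W_m:=w([m])$ and $U_m(X):=w(X\cap[m])/W_m\in[0,1]$. The potentials of \cite{Witt,DJL} are non-negative combinations of these functions. We keep the functions separate. For $s>\delta$, call a mask \emph{$s$-big} in state $X$ if it is accepted and $w(R)\ge\theta(s)/2$, and put
\[
Q_s(X):=E\bigl(|M|\,;\,M\text{ is $s$-big}\bigr).
\]

\begin{lemma}
\label{lem:prefix}
For every $s>\delta$ there are $\mu_1,\dots,\mu_n\ge0$ with $\sum_l\mu_l\le2s$ such that for all $X$ and~$m$
\[
E\bigl((U_m(X')-U_m(X))^+\bigr)\le\sum_{l>m}\mu_lU_l(X)+\frac{H_n}mQ_s(X).
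\]
\end{lemma}

\begin{proof}
Define
\[
\eta_i:=\sum_{N\ni i,\;w(N)<\theta(s)}\frac{\pi_{|N|+1}}{w(N)},\qquad\eta_{n+1}:=0,\qquad\mu_l:=2(\eta_l-\eta_{l+1})W_l .
\]
Exchanging $i$ and $i+1$ in a set that contains $i+1$ preserves its size and does not increase its weight. Hence $\eta_i\ge\eta_{i+1}$ and $\mu_l\ge0$. By \eqref{eq:below},
\[
\sum_l\mu_l=2\sum_iw_i\eta_i=2\sum_{N:\;0<w(N)<\theta(s)}\pi_{|N|+1}\le2s .
\]

Consider a non-empty accepted mask that is not $s$-big. Since $w(D\cap[m])\le w(R)$, it changes $w(X\cap[m])$ by
\[
w(D\cap[m])-w(R\cap[m])\le w(D\cap[m])\Bigl(1-\frac{w(R\cap[m])}{w(R)}\Bigr)=\sum_{j\in D\cap[m]}w_j\,\frac{w(R\setminus[m])}{w(R)}.
\]
For $j\in D$, the set $N=M\setminus\{j\}$ satisfies $N\cap X=R$ and $0<w(N)\le2w(R)<\theta(s)$. So the contribution of these masks to the left-hand side of the lemma is at most
\[
\frac1{W_m}\sum_{j\le m}w_j\sum_{N:\;0<w(N)<\theta(s)}\pi_{|N|+1}\frac{2w((N\cap X)\setminus[m])}{w(N)}
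=2\sum_{i\in X,\;i>m}w_i\eta_i\le\sum_{l>m}\mu_lU_l(X).
\]

For the $s$-big masks, let $q_j:=\Pr(j\in M,\ M\text{ is $s$-big})$, so that $\sum_jq_j=Q_s(X)$. Let $j\notin X$ and $i<j$. Exchanging $i$ and $j$ in a mask that contains $j$ neither decreases $w(R)$ nor increases $w(D)$. Therefore $q_j\le q_i$, and so $q_j\le Q_s(X)/j$. The contribution of the $s$-big masks is at most
\[
\frac1{W_m}\sum_{j\le m,\;j\notin X}w_jq_j\le\frac{Q_s(X)}{W_m}\sum_{j\le m}\frac{w_j}j\le\frac{H_m}mQ_s(X),
\]
where the last step is Chebyshev's sum inequality.
\end{proof}

For the rest of the proof we fix
\[
K:=2(\ln n)^{1/3}\ge2,\qquad\eps:=1/K,\qquad\rho:=1-(1-\eps)\delta,\qquad\theta:=\theta(K\delta),\qquad Q:=Q_{K\delta},
\]
and \emph{big} means $K\delta$-big.

\begin{lemma}
\label{lem:final}
For every initial state and all integers $t\ge0$,
\[
\Pr(T>t)\le n^{16\eps}\Bigl(n\rho^t+H_n^2\sum_{s<t}\rho^{t-1-s}E(Q(X_s))\Bigr).
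\]
\end{lemma}

\begin{proof}
One-bit flips give $E((U_m(X)-U_m(X'))^+)\ge\delta U_m(X)$. By Lemma~\ref{lem:prefix}, Theorem~\ref{thm:tri} applies to $U_m(X_t)$ with $\kappa=\delta$, $\Gamma=2K$ and $I^{(m)}_t=H_nQ(X_t)/m$. Note that $e^{\Gamma/\eps}=n^{16\eps}$.

Put $c_m:=W_m(1/w_m-1/w_{m+1})\ge0$, where $1/w_{n+1}:=0$. Then $\sum_mc_mU_m(X)=|X|$, which is at least $1$ before time $T$. For all $l$ we have $\sum_{m\le l}c_m=\sum_{i\le l}(1-w_i/w_{l+1})\le l$. Hence $\sum_mc_m\le n$ and, by partial summation, $\sum_mc_m/m\le H_n$. Now use Theorem~\ref{thm:tri}.(ii).
\end{proof}

If $\theta=\infty$, then $Q=0$, and Lemma~\ref{lem:final} already proves Theorem~\ref{thm:main}.(i). This case includes standard bit mutation at any rate $c/n$ with constant $c$, for large $n$. From now on we assume $\theta<\infty$.

\subsection{Removing the Heavy Bits}

Let $s>\delta$ and $\theta(s)<\infty$. Consider the masks $\{i\}\cup B$ with $i\in X\cap[m]$, $w_i\ge2\theta(s)$ and $w(B)\le\theta(s)$. They are pairwise distinct, because $i$ is the only element heavier than $\theta(s)$. Each is accepted and decreases $w(X\cap[m])$ by at least $w_i/2$. Since $a(\theta(s))\ge s$,
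\begin{equation}
\label{eq:fast}
E\bigl((w(X\cap[m])-w(X'\cap[m]))^+\bigr)\ge\frac s2\,w\bigl(\{i\in X\cap[m]\mid w_i\ge2\theta(s)\}\bigr).
\end{equation}
Between the thresholds $\theta(s)$ and $\theta(2s)$, the rate of repair and the rate of damage are thus both of order $s$. The next lemma exploits this. Its time bound does not depend on the range of the weights.

\begin{lemma}
\label{lem:descent}
From every initial state and for all $r\ge0$, the fitness drops to at most $4n\theta$ within $O((\ln n+r)/(K\delta))$ steps with probability at least $1-e^{-r}$.
\end{lemma}

\begin{proof}
Let $s>\delta$ with $\theta(s)<\infty$, and suppose that the fitness is at most $4n\theta(2s)$. This is no restriction if $\theta(2s)=\infty$. We claim that the fitness drops to at most $4n\theta(s)$ within $O((\ln n+r)/s)$ steps with probability at least $1-3e^{-r}$.

If no bit is heavier than $\theta(s)$, no steps are needed. Otherwise $a(\theta(s))$ is a probability, so $s\le1$ and rounding times up to integers is harmless. The bits lighter than $2\theta(s)$ have total weight at most $2n\theta(s)$. By \eqref{eq:fast} with $m=n$,
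\begin{equation}
\label{eq:fast2}
d(X)\ge\frac s4\,w(X)\qquad\text{whenever }w(X)>4n\theta(s).
\end{equation}
We use three periods, each of which fails with probability at most $e^{-r}$.

The first period is skipped if $\theta(2s)=\infty$. Otherwise we apply Lemma~\ref{lem:mult} with \eqref{eq:fast2} and $b=\max\{4n\theta(s),\theta(2s)/4\}$. After $O((\ln n+r)/s)$ steps, either we are done or the fitness is at most $\theta(2s)/4$. We may therefore assume $Q_{2s}=0$ from now on.

In the second period, we count time from its beginning. Lemma~\ref{lem:prefix} for $2s$ and \eqref{eq:fast} show that Theorem~\ref{thm:tri} applies to $U_m(X_t)$ with $\kappa=s/2$, $\Gamma=8$ and $I^{(m)}_t=sn\theta(s)/W_m$. With $1/2$ as the parameter $\eps$ of that theorem, we get
\[
\Pr(m\in X_t)\le\frac{W_m}{w_m}E(U_m(X_t))\le e^{16}\Bigl(ne^{-st/4}+\frac{4n\theta(s)}{w_m}\Bigr).
\]
By a union bound, at some fixed time $t=O((\ln n+r)/s)$ the state contains no bit heavier than $8e^{16+r}n^2\theta(s)$, except with probability $e^{-r}$. The fitness is then at most $8e^{16+r}n^3\theta(s)$.

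In the third period, Lemma~\ref{lem:mult} and \eqref{eq:fast2} bring the fitness down to $4n\theta(s)$ in another $O((\ln n+r)/s)$ steps. This proves the claim.

Only finitely many of the thresholds $\theta(2^jK\delta)$, $j\ge0$, are finite. Apply the claim to these in order of decreasing $j$, with $s=2^jK\delta$ and with $r+j+2$ in place of $r$. The failure probabilities sum to less than $e^{-r}$, and the times sum to $O((\ln n+r)/(K\delta))$.
\end{proof}

\subsection{Controlling the Big Masks}

After Lemma~\ref{lem:descent}, one can wait about $(\ln n)/\delta$ steps until big masks have become impossible, and then apply Lemma~\ref{lem:final}. This gives the leading constant $2$. To obtain the constant $1$, we show that the light bits are already being optimized during the wait. The difficulty is that a big mask may have a tiny gain, so the fitness alone does not bound the number of such steps.

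Call a state \emph{slow} if $d(X)<K\delta w(X)/4$. Let $X^*$ be a slow state of largest fitness and $w^*:=w(X^*)$. If there is no slow state, let $w^*:=0$. Put
\[
\Lambda:=100(1+\ln n)\ln(n/\delta),
\]
and note that $\Lambda\ge K$, $\Lambda\ge1+\ln n\ge H_n$ and $\ln\Lambda=O(\ln\ln(n/p_1))$. The aim of this subsection is the following lemma.

\begin{lemma}
\label{lem:big}
Suppose that $w^*\ge48\Lambda\theta$ and $w(X_0)\le w^*/(384\Lambda^3)$. Then for all $t\ge0$
\[
\sum_{s<t}\rho^{t-1-s}E(Q(X_s))=O(\Lambda^8)\cdot n\rho^t .
\]
\end{lemma}

We assume $w^*\ge48\Lambda\theta$ throughout the subsection and first set up some parameters. Let $F(x):=\sum_i\min\{w_i,x\}$. Then $F$ is non-decreasing, while $F(x)/x$ is continuous, non-increasing and tends to $0$. By \eqref{eq:fast}, more than half of the weight of $X^*$ lies on bits lighter than $2\theta$. Hence
\begin{equation}
\label{eq:wstar}
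w^*\le4F(\theta)\le4n\theta .
\end{equation}
Define
\[
y:=\Bigl\lfloor\frac{w^*}{48\Lambda\theta}\Bigr\rfloor,\qquad v:=\max\{w_y,\theta/\Lambda\},\qquad\nu:=|\{i\mid w_i\le v\}|,\qquad\varphi:=F(v)/n .
\]
We have $1\le y\le n/2$, $y\ge w^*/(96\Lambda\theta)$ and $\nu\ge y$. The set $A:=\{i\in X^*\mid i>y,\ w_i<2\theta\}$ satisfies
\begin{equation}
\label{eq:A}
w(A)\ge w^*/2-2\theta y\ge w^*/4,\qquad|A|\ge w^*/(8\theta)\ge5y .
\end{equation}
Since $A$ is non-empty, $\varphi\le v<2\theta$. Furthermore,
\begin{equation}
\label{eq:nuphi}
\nu\varphi\ge w^*/(192\Lambda^2).
\end{equation}
Indeed, if $\nu\ge n/2$, then $\nu\varphi\ge F(\theta/\Lambda)/2\ge F(\theta)/(2\Lambda)$, and \eqref{eq:wstar} applies. Otherwise $\varphi\ge v/2$, and $\nu\varphi\ge y\theta/(2\Lambda)$.

In the next three lemmas, $X$ is any state with $w(X)\le w^*/(384\Lambda^3)$. By the above,
\begin{equation}
\label{eq:small}
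w(X)\le\frac{\nu\varphi}{2\Lambda}\le nv\qquad\text{and}\qquad w(X)\le\frac{y\theta}{6\Lambda}.
\end{equation}
Let $\gamma:=1/(20\Lambda)$ and $u:=e^\gamma v$. To each mask size $k\ge1$ we assign the weight scale
\[
\tau_k:=\min\{\tau\ge u\mid kF(\tau)\le\Lambda n\tau\}.
\]
A mask of size $k$ is \emph{short} if $\tau_k=u$ and \emph{long} otherwise. For long masks, $kF(\tau_k)=\Lambda n\tau_k$. The empty mask has no effect and is ignored. The definition of $\tau_k$ and \eqref{eq:small} give
\begin{equation}
\label{eq:tau}
|\{i\mid w_i>\tau_k\}|\le\frac{\Lambda n}k,\qquad k\varphi\le\Lambda\tau_k,\qquad k\,w(X)\le\frac{\nu\tau_k}2 .
\end{equation}

For a mask of size $k$, let $D^\uparrow:=\{j\in D\mid w_j>\tau_k\}$. This part of the damage can be charged to the fitness drift.

\begin{lemma}
\label{lem:switch}
$E\bigl(w(D^\uparrow)\,;\,M\text{ is accepted}\bigr)\le80\Lambda^2(n/\nu)\,d(X)$.
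\end{lemma}

\begin{proof}
Fix $k$. Let $M$ be an accepted mask of size $k$, and let $j\in D^\uparrow$. Then $w(X)\ge w_j>\tau_k$, so $k<\nu/2$ by \eqref{eq:tau}. Hence there are at least $\nu/2$ bits $i\notin M$ with $w_i\le v$. For each of them, the mask $S=(M\setminus\{j\})\cup\{i\}$ has size $k$ and gain
\[
G_X(S)\ge w_j-v\ge(1-e^{-\gamma})w_j\ge\gamma w_j/2 .
\]
A given $S$ arises from at most $k\cdot\Lambda n/k=\Lambda n$ triples $(M,j,i)$, again by \eqref{eq:tau}. Therefore
\[
\frac\nu2\cdot\frac\gamma2\sum_{M\text{ accepted},\;|M|=k}w(D^\uparrow)\le\Lambda n\sum_{|S|=k}G_X(S)^+ .
\]
Multiply by $\pi_k$ and sum over $k$.
\end{proof}

For a mask of size $k$, let $R^\downarrow:=\{i\in R\mid w_i\le e\tau_k\}$. Call the mask \emph{typical} if
\[
w(R^\downarrow)\le\frac{\Lambda\tau_k}{8(1+\ln n)}\qquad\text{and, in case it is long,}\qquad w(M)\ge\frac{\Lambda\tau_k}2 .
\]
Given $|M|=k$, the variable $w(R^\downarrow)/(e\tau_k)$ has mean at most $1/(2e)$ by \eqref{eq:tau}. For long masks, $\sum_{i\in M}\min\{w_i/\tau_k,1\}$ has mean $\Lambda$. So Theorem~\ref{thm:hoeff} yields
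\begin{equation}
\label{eq:atyp}
\Pr(M\text{ is not typical})\le e^{1-\Lambda/(8e(1+\ln n))}+e^{-\Lambda/8}\le(e+1)(\delta/n)^4\le\frac\delta{2n}.
\end{equation}

Call a bit \emph{low} if its weight is at most $e^\gamma u=e^{2\gamma}v$. Call a mask \emph{flat} if it is big, typical and short and consists of low bits only. Let $Q_{\mathrm{flat}}(X):=E(|M|\,;\,M\text{ is flat})$. The other typical big masks either damage a bit covered by Lemma~\ref{lem:switch} or move weight from heavier to lighter bits. The second effect is measured by a convex potential. Put
\[
L(x):=(\ln(x/u))^+,\qquad V(X):=\sum_{i\in X}w_iL(w_i),\qquad\xi:=\gamma\varphi/\Lambda .
\]
By \eqref{eq:small}, we have $L(x)\le\ln n$ for $x\le w(X)$. This covers the weights of all bits in $X$ and in any accepted mask. In particular, $0\le V(X)\le w(X)\ln n$.

\begin{lemma}
\label{lem:convex}
$\xi\,\bigl(Q(X)-Q_{\mathrm{flat}}(X)\bigr)\le V(X)-E(V(X'))+81\Lambda^3(n/\nu)\,d(X)$.
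\end{lemma}

\begin{proof}
For an accepted mask of size $k$, write $\tau=\tau_k$ and
\[
\Delta:=V(X')-V(X)+\xi k\cdot\ind{M\text{ is big and not flat}}.
\]
Adding $L(\tau)(w(R)-w(D))\ge0$ to the change of $V$ shows that
\[
V(X')-V(X)\le w(D^\uparrow)\ln n-\Sigma,\qquad\text{where }\Sigma:=\sum_{i\in R}w_i\bigl(L(w_i)-L(\tau)\bigr).
\]
We claim that $\Delta\le(1+\ln n)\,w(D^\uparrow)$ if $M$ is typical.

Let $M$ be long. Then $w(X)\ge w(R)\ge w(M)/2\ge\Lambda\tau/4$, and in particular $L(\tau)\le\ln n$. Each $i\in R\setminus R^\downarrow$ has $L(w_i)-L(\tau)\ge1$. Hence, using \eqref{eq:tau},
\[
\Sigma\ge w(R)-(1+\ln n)\,w(R^\downarrow)\ge\Lambda\tau/8\ge k\varphi/8\ge\xi k .
\]

Let $M$ be short. Then $L(\tau)=0$, so $\Sigma\ge0$, and $\xi k\le\gamma u$ by \eqref{eq:tau}. If $M$ is big and not flat, it contains a bit heavier than $e^\gamma u$. If this bit is in $R$, then $\Sigma\ge\gamma u$. If it is in $D$, then $w(D^\uparrow)\ge\gamma u$. This proves the claim.

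For an accepted mask that is not typical, we use $V(X')\le w(X)\ln n$. If the mask is big, then also $\xi\le\theta/2\le w(X)$. So $\Delta\le2n\,w(X)$. By \eqref{eq:atyp}, these masks contribute at most $\delta w(X)\le d(X)$ in expectation. Lemma~\ref{lem:switch} bounds the contribution of the typical masks by $80\Lambda^3(n/\nu)\,d(X)$.
\end{proof}

The flat masks remain. They may exchange bits of almost equal weight, which neither the fitness nor $V$ can detect. Here we use the slow state $X^*$. It contains many disjoint copies of the relevant part of $X$. If flat masks were frequent in $X$, their copies would give $X^*$ a large drift.

\begin{lemma}
\label{lem:flat}
$Q_{\mathrm{flat}}(X)=O(\Lambda^6)\cdot(n/w^*)\,d(X)$.
\end{lemma}

\begin{proof}
Assume that a flat mask exists. It has $R=R^\downarrow$, so $\theta/2\le w(R)\le\Lambda u/8$. This forces $v>\theta/\Lambda$, and hence $v=w_y$. Consequently all bits of $A$ have weight at least $v$, and $F(u)\ge nv/2$. The latter implies that short masks have size at most $2e^\gamma\Lambda\le3\Lambda$. It therefore suffices to show
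\[
\Pr(M\text{ is flat})=O(\Lambda^5)\cdot(n/w^*)\,d(X).
\]
A flat mask with $D=\emptyset$ has gain at least $\theta/2$. By \eqref{eq:wstar}, these masks have total probability at most $2d(X)/\theta\le8(n/w^*)\,d(X)$.

Let $Y$ be the set of low bits in $X$, and let $Z:=\{i\in Y\mid w_i\ge\theta/(6\Lambda)\}$. Every flat mask meets $Z$, because $|R|\le3\Lambda$ and $w(R)\ge\theta/2$. By \eqref{eq:small},
\[
1\le|Z|\le6\Lambda w(X)/\theta\le y\qquad\text{and}\qquad|X|\le y+w(X)/v\le2y .
\]
Let $\mathcal N$ be the family of all sets $N$ of low bits with $|N|+1\le3\Lambda$, $N\cap Z\ne\emptyset$ and $G_X(N)\ge0$. Put $\Psi:=\sum_{N\in\mathcal N}\pi_{|N|+1}$. Removing a damaged bit from a flat mask leaves a member of $\mathcal N$. Hence the flat masks with $D\ne\emptyset$ have total probability at most $n\Psi$.

To bound $\Psi$, let $J:=\lfloor y/|Z|\rfloor\ge y/(2|Z|)$. By \eqref{eq:A} we have $|A\setminus X|\ge3y$. So we can choose disjoint sets $A_0,A_1,\dots,A_J\subseteq A\setminus X$ with $|A_0|=|Y\setminus Z|$ and $|A_j|=|Z|$ for $j\ge1$. For $j\in[J]$, let $\sigma_j$ be an involution of $[n]$ that exchanges $Y\setminus Z$ with $A_0$ and $Z$ with $A_j$, and fixes all other bits. For $N\in\mathcal N$, we compare the contribution of a bit $i\in N$ to $G_X(N)$ with that of $\sigma_j(i)$ to $G_{X^*}(\sigma_jN)$.
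\begin{itemize}
\item If $i\in Y$, the former is at most $e^{2\gamma}v$. The latter is at least $v$, since $\sigma_j(i)\in A\subseteq X^*$.
\item If $i\in A_0\cup A_j$, the former is at most $-v$, since $i\notin X$. The latter is at least $-e^{2\gamma}v$, since $\sigma_j(i)$ is low.
\item Otherwise $i\notin X$ and $\sigma_j(i)=i$. The former is $-w_i$, and the latter is at least $-w_i$.
\end{itemize}
Since $e^{2\gamma}-1\le3\gamma$, it follows that
\[
G_{X^*}(\sigma_jN)\ge G_X(N)-9\Lambda\gamma v\ge-v/2 .
\]

Now take any $i\in A\setminus\sigma_jN$. The mask $S=\sigma_jN\cup\{i\}$ has probability $\pi_{|N|+1}$, and $G_{X^*}(S)\ge w_i-v/2\ge w_i/2$. For fixed $N$ and $j$, the available bits $i$ have total weight at least $w^*/4-6\Lambda\theta\ge w^*/8$ by \eqref{eq:A}. A given $S$ arises from at most $(3\Lambda)^2$ triples $(N,j,i)$, because $i$ lies in $S$, the set $A_j$ meets $S$, and $i$ and $j$ determine $N$. As $X^*$ is slow,
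\[
\frac{K\delta w^*}4>d(X^*)\ge\frac1{9\Lambda^2}\cdot J\,\Psi\cdot\frac{w^*}{16}.
\]
Using the bounds on $J$, $|Z|$ and $y$, we conclude that
\[
\Psi\le72\Lambda^2K\delta\,\frac{|Z|}y=O(\Lambda^5)\,\frac{\delta w(X)}{w^*}=O(\Lambda^5)\,\frac{d(X)}{w^*}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:big}]
By \eqref{eq:nuphi}, $1/\xi=20\Lambda^2/\varphi=O(\Lambda^4)\,\nu/w^*$. Hence Lemmas~\ref{lem:convex} and~\ref{lem:flat} provide a number $\alpha=O(\Lambda^7)\,n/w^*$ such that
\[
Q(X)\le\frac{V(X)-E(V(X'))}\xi+\alpha\,d(X)\qquad\text{and}\qquad0\le\frac{V(X)}\xi\le\alpha\,w(X)
\]
for all $X$ with $w(X)\le w^*/(384\Lambda^3)$. The process never leaves this set of states. On it, the potential $\Phi(X):=V(X)/\xi+(\alpha+2\alpha/\eps)\,w(X)$ satisfies $0\le\Phi(X)\le(1+\eps)(2\alpha/\eps)\,w(X)$. Since $d(X)\ge\delta w(X)$,
\[
E(\Phi(X'))+Q(X)\le\Phi(X)-\frac{2\alpha}\eps\,d(X)\le\Bigl(1-\frac\delta{1+\eps}\Bigr)\Phi(X)\le\rho\,\Phi(X).
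\]
Iterating this inequality bounds the sum in the lemma by $\rho^t\Phi(X_0)$. Finally, $\Phi(X_0)\le4K\alpha w^*=O(\Lambda^8n)$.
\end{proof}

\subsection{The Upper Tail}

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper tail]
The case $\theta=\infty$ was settled by Lemma~\ref{lem:final}. Otherwise we divide the run into four phases, some of which may be empty. For $i\le3$, Phase~$i$ ends when the fitness is at most $b_i$, and Phase~4 ends at time $T$. We set $b_1:=4n\theta$ and $b_2:=\max\{w^*,\theta/4\}$. Note that $b_2\le b_1$ by \eqref{eq:fast2}. For $b_3$ there are two options.
\begin{enumerate}
\item[(a)] Let $b_3:=\theta/4$. Then $Q=0$ in Phase~4. We have $b_2/b_3\le16n$, and even $b_2/b_3\le192\Lambda$ if $w^*<48\Lambda\theta$.
\item[(b)] If $w^*\ge48\Lambda\theta$, we may let $b_3:=w^*/(384\Lambda^3)$. Then $b_2/b_3=384\Lambda^3$, and Lemma~\ref{lem:big} applies in Phase~4.
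\end{enumerate}
Let $T_i$ be the length of Phase~$i$. By Lemma~\ref{lem:final},
\[
\Pr(T_4>t)\le B\,n^{1+16\eps}e^{-(1-\eps)\delta t},
\]
where $B=1$ under (a) and $1\le B=O(\Lambda^{10})$ under (b). Choosing the better option, we obtain
\[
\ell:=\ln(b_2/b_3)+\ln B\le\min\{\ln(16n),\,O(\ln\Lambda)\}.
\]

We use Lemma~\ref{lem:descent} for Phase~1. No state of fitness above $w^*$ is slow, so Lemma~\ref{lem:mult} applies to Phase~2 with $\kappa=K\delta/4$ and $b_1/b_2\le16n$. It applies to Phase~3 with $\kappa=\delta$. Hence there is $\lambda=1+O(\eps)$ such that, whatever the state at the beginning of Phase~$i$,
\[
\Pr(\delta T_i>\alpha_i+\lambda r)\le e^{-r}\qquad\text{for all }r\ge0,
\]
where
\[
\alpha_1,\alpha_2=O(\eps\ln n),\qquad\alpha_3=\ln(b_2/b_3)+1,\qquad\alpha_4=\frac{(1+16\eps)\ln n+\ln B}{1-\eps}+1 .
\]
Thus $(\delta T_i-\alpha_i)/\lambda$ is stochastically dominated by an exponential variable with mean $1$, so its moment-generating function at $1-\eps$ is at most $1/\eps=K$. By the strong Markov property, the moment-generating function of the sum of these four variables is at most $K^4$ at this point. Markov's inequality gives
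\[
\Pr\Bigl(\delta T>\sum_{i=1}^4\alpha_i+\frac{\lambda(r+4\ln K)}{1-\eps}\Bigr)\le e^{-r}.
\]
Constants and $\ln K$ are $O(\eps\ln n)$. The threshold is therefore at most $(1+O(\eps))(\ln n+\ell+r)$. The theorem follows from $\delta=p_1/n$, $\eps=O((\ln n)^{-1/3})$ and $\ln\Lambda=O(\ln\ln(n/p_1))$.
\end{proof}

\subsection{Heavy-Tailed Mutation and Large Mutation Rates}

\emph{Standard bit mutation} at rate $p$ flips each bit independently with probability $p$. The \emph{fast (1+1)~EA} of \cite{Fast} draws $j\in\{1,\dots,\lfloor n/2\rfloor\}$ with probability proportional to $j^{-\beta}$ in every step, and then applies standard bit mutation at rate $j/n$. Both operators are static and unbiased.

\begin{corollary}
\label{cor:apps}
Let the initial search point be uniformly random. The following statements hold uniformly over all linear functions with non-zero weights.
\begin{enumerate}
\item[(i)] If $p_1=n^{-o(1)}$ and $p_{n-1}=o(p_1)$, then $E(T)=(1\pm o(1))\,n\ln n/p_1$. Moreover, for every constant $0<\eta<1$,
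\[
\Pr\Bigl(\Bigl|T-\frac{n\ln n}{p_1}\Bigr|>\eta\,\frac{n\ln n}{p_1}\Bigr)\le n^{-\eta+o(1)}.
\]
\item[(ii)] For every constant $\beta>1$, the fast (1+1)~EA satisfies (i), and
\[
E(T)=(1\pm o(1))\,\frac{\zeta(\beta)}{\sum_{j\ge1}j^{1-\beta}e^{-j}}\;n\ln n .
\]
For $\beta=1.5$ the leading constant is approximately $5.16$.
\item[(iii)] For standard bit mutation with $1/n\le p\le n^{-1+o(1)}$,
\[
E(T)=(1\pm o(1))\,\frac{\ln n}{p(1-p)^{n-1}} .
\]
For $p=c(\ln n)/n$ with a constant $c>0$, this is $(1\pm o(1))\,n^{1+c}/c$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the tails in (i), apply both parts of Theorem~\ref{thm:main} with $r=(\eta-o(1))\ln n$. The lower bound on $E(T)$ follows from the lower tail, and the upper bound by integrating Theorem~\ref{thm:main}.(i).

In (ii), we have $p_{n-1}\le n2^{1-n}$ and
\[
p_1=\frac{\sum_{j\le n/2}j^{1-\beta}(1-j/n)^{n-1}}{\sum_{j\le n/2}j^{-\beta}}\;\longrightarrow\;\frac{\sum_{j\ge1}j^{1-\beta}e^{-j}}{\zeta(\beta)}
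\]
by dominated convergence, since $(1-j/n)^{n-1}\le e^{-j/2}$.

In (iii), we have $p_1=np(1-p)^{n-1}\ge\exp(-n^{o(1)})$, so Theorem~\ref{thm:main}.(i) gives the upper bound. The lower bound is due to Witt \cite[Section~6]{Witt}, who proved that
\[
E(T)\ge(1-o(1))(1-p)^{-n}\,\frac1p\,\min\Bigl\{\ln n,\;\ln\frac1{p^3n^2}\Bigr\}
\]
whenever $p=O(n^{-2/3-\eta})$ for a constant $\eta>0$. In our range the minimum is $(1-o(1))\ln n$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

We have shown that, on linear functions, the multi-bit flips of a static unbiased operator cannot push the (1+1)~EA substantially beyond the coupon collector bound given by its one-bit flips. The bound $O(n\log n/p_1)$ and its exponential tail hold for every such operator, and the leading constant is $1$ if $p_1\ge\exp(-n^{o(1)})$. In particular, the setbacks near the optimum that heavy-tailed mutation can cause \cite{DJL} do not affect the leading term of the optimization time.

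Some questions remain open. For smaller $p_1$ we only obtain the leading constant $2$, and we know no example that needs more than $1$. Our error term $O((\ln n)^{2/3}\,n/p_1)$ is larger than the term $O(n)$ known for mutation rate $1/n$ \cite{Witt,LehreWitt}, and we do not know its true worst-case order. Finally, the thresholds $\theta(s)$ depend on the operator being fixed, so the proof does not cover operators that change during the run.

\appendix
\section{Standard Results}

\begin{theorem}[Sampling Without Replacement, following \cite{Hoeffding}]
\label{thm:hoeff}
Let $z_1,\dots,z_n\in[0,1]$, let $M$ be a uniformly random $k$-element subset of $[n]$ with $k\ge1$, and let $S:=\sum_{i\in M}z_i$ have mean $\mu$. Then for all $x\ge0$
\[
\Pr(S\le\mu/2)\le e^{-\mu/8},\qquad\Pr(S\ge x)\le e^{(e-1)\mu-x},\qquad\Pr(|S-\mu|\ge x)\le2e^{-2x^2/k}.
\]
\end{theorem}

These are the usual Chernoff--Hoeffding bounds. They apply because the moment-generating function of $S$ is at most that of the corresponding sum sampled with replacement \cite[Theorem~4]{Hoeffding}.

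\end{document}
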